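# Small Improving Interventions Need $\alpha^{-m}$ Samples, Even When the Treatment Representation Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrument-guided representation learning compresses a confounded $m$-dimensional treatment into a few latent coordinates. Lin, Lan and Syrgkanis proved that, at the population level, a small step $\alpha$ in these coordinates raises the mean outcome by an amount of order $\alpha$. We determine how much data this guarantee requires. Under all of their assumptions, any learner that makes edits of size $O(\alpha)$ needs $\Omega(\alpha^{-m})$ samples to obtain a fixed fraction of the improvement. This holds even if the representation is one-dimensional and known, and the outcome equation is known. Well below this sample size, the correct latent step can lower the outcome by almost as much as it should raise it. For $m\ge5$ we give a matching upper bound, using a learner that fits no decoder. For discrete treatments we obtain an exact threshold: a learner that never harms and sometimes helps exists if and only if the sample size exceeds the connected domination number of the edit graph by at least three.

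## 1 Introduction

An instrument usually moves only a few aspects of a high-dimensional treatment. Lin, Lan and Syrgkanis [1] use this to design interventions. They encode the treatment $X\in\mathbb R^m$ as an instrument-driven part $D$ and a remainder $V$, shift $D$ by $\alpha$ in a direction found by instrumental variable (IV) regression, and decode. Their Theorem 4.8 shows that the outcome improves when $\alpha$ is small enough. That theorem concerns exact population solutions. Since the IV regression involves only $D$, one might expect a finite-sample version governed by the dimension of $D$.

We show that no such version exists. The obstacle is keeping the distribution of $V$ fixed while $D$ moves. With $n$ samples, steps much shorter than $n^{-1/m}$ cannot be guaranteed to help, and they can harm. Steps much longer than $n^{-1/m}$ can achieve essentially the whole improvement. Thus $\Theta(\alpha^{-m})$ samples are necessary and sufficient, and knowing the representation does not lower the exponent. The learner that attains this rate gives each unit the treatment of a nearby training unit. In a discrete IV model, we prove that every learner that never harms must copy treatments in this way.

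The closest later work is by Lin and Syrgkanis [2]. In the additive IV model, they show that the solution of the moment equations with least gradient energy yields an improving infinitesimal direction. Their finite-sample guarantees depend on how well a hypothesis class approximates the response and its gradient. We show that every estimator needs some such condition: on a class of Lipschitz models whose identified gradient energy is at least $1/4$, the minimax first-order improvement is zero at every sample size. We also show that finite steps need no approximation condition.

Our lower bound builds on the idea of perturbing a density and a regression function together at a fine scale [3, 4]. Those works concern the estimation of one functional. Here the perturbation must defeat every direction of movement at every point, and it must arise from a decoder with independent latents. Our upper bound uses the exchangeability device of conformal prediction [5], which Ndiaye [6] applied to optimal transport. Appendix A discusses other work.

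## 2 Problem Statement: Learning Small Interventions from Samples

**Structural Equation Model.** We use the model of [1]:

$$D=AZ+U,\qquad X=f(D,V),\qquad Y=h(D)+\eta(U,V,\epsilon).\tag{1}$$

Only $(Z,X,Y)$ is observed. Here $D\in\mathbb R^r$, and $f$ is a bijection of $\mathbb R^m$ with inverse $(e_D,e_V)$. Setting the treatment to $x$ produces the outcome $Y^x=h(e_D(x))+\eta(U,e_V(x),\epsilon)$. Outcomes and their additive components are assumed integrable.

**Assumption 2.1** (Conditions of [1, Theorem 4.8]). The variables $Z,U,V,\epsilon$ are independent, and $Z,U,V,\eta$ are centered. The matrix $A$ has full row rank. The instrument has open support and nonsingular covariance. The latent $D$ has full support and is boundedly complete for $Z$. The first derivative of $f$ and the second derivative of $h$ are bounded.

Our benchmark is the true latent shift $X_\alpha=f(D+\alpha u,V)$, for a unit vector $u$. It improves the mean outcome by $G_\alpha=\mathbb E[h(D+\alpha u)-h(D)]$.

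**Learners.** A learner receives $n$ independent observations $(Z_i,X_i,Y_i)$ and the treatment $X$ of a new unit. It returns a possibly randomized treatment $X'$, whose latents we write as $(D',V')$. Its *gain* and *size* are

$$G=\mathbb E[Y^{X'}-Y]\qquad\text{and}\qquad \big(\mathbb E\|X'-X\|^2\big)^{1/2}.$$

Both expectations include the training sample. Bounding the size expresses that we want to edit the unit's own treatment slightly, as the latent shift does.

**A Benchmark Class.** Let $\mathcal M_L$ consist of the models

$$D=Z+U,\qquad X=f(D,V),\qquad Y=D+\gamma(V)+U+\epsilon,\tag{2}$$

with the following properties.

- $Z$ is standard logistic, and $(U,V,\epsilon)\in\mathbb R^{m+1}$ is an independent standard Gaussian vector.
- $f$ and $f^{-1}$ are smooth and 2-Lipschitz.
- $\gamma$ is smooth and $L$-Lipschitz, with $\mathbb E\gamma(V)=0$.

These models satisfy Assumption 2.1, with completeness following from the injectivity of Gaussian convolution. The latent shift has gain exactly $\alpha$ and size at most $2\alpha$. With $g=e_D+\gamma\circ e_V$, we have $Y^x-Y=g(x)-g(X)$. Let $\mathcal M_L^0$ be the subclass with $e_D(x)=x_1$, in which the representation is known.

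The best gain that can be guaranteed at the size of the latent shift is

$$\Gamma_n(\alpha)=\sup\Big\{\inf_{\mathcal M_L}G\ :\ \text{learners of size at most }2\alpha\text{ throughout }\mathcal M_L\Big\}.$$

## 3 The Cost of a Small Step: The Lower Bound

Suppose that $\gamma$ has fine ripples, and that the decoder crowds units onto one flank of each ripple. If the ripples are tilted relative to the $x_1$-axis, then raising $x_1$ can push most units downhill. The true latent shift follows the ripples and avoids this loss.

Reversing both the tilt and the crowded flank preserves the loss but reverses the required correction. We let the tilt, the crowding and the position of the ripples vary randomly from place to place. A learner with no training point near $X$ then cannot tell which correction to make.

**Theorem 3.1.** *For each $m\ge2$ there are constants $L_0,C$ with the following property. For all $n\ge1$, $\rho>0$ and $\beta\in[-1,1]$, there is a prior on $\mathcal M^0_{L_0}$ such that every learner of size at most $\rho$ on $\mathcal M^0_{L_0}$ satisfies*

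$$\Big|\,\overline{\mathbb E}[Y^{X'}-Y]-\beta\,\overline{\mathbb E}[D'-D]\,\Big|\le C\rho\,(\rho n^{1/m})^{1/2}.\tag{3}$$

*Here $\overline{\mathbb E}$ also averages over the prior. All models in the prior have the same $\gamma$. The bound remains true if the latent variables of the training units are revealed.*

The causal effect of $D$ equals $1$ in every model. Yet when $n\ll\rho^{-m}$, every learner obtains the gain that an effect of $\beta$ would produce. The choices $\beta=0$ and $\beta=-1$ have the following consequences.

**Corollary 3.2.** *Over the class $\mathcal M^0_{L_0}$:*

(a) *Every learner of size at most $2\alpha$ has $G\le C\alpha(\alpha n^{1/m})^{1/2}$ in some model.*

(b) *Every learner of size at most $K\alpha$ that achieves $D'=D+\alpha$ has, in some model,*
$$G\le-\alpha+CK^{3/2}\alpha(\alpha n^{1/m})^{1/2}.$$

(c) *For every $n$ and every estimated vector field $\hat F$ with $\mathbb E\|\hat F(X)\|^2\le1$, the infimum over models of $\mathbb E[\nabla g(X)^\top\hat F(X)]$ is at most $0$. However, in each model, every weakly differentiable solution of $\mathbb E[Y-\tilde g(X)\mid Z]=0$ has $\mathbb E\|\nabla\tilde g(X)\|^2\ge1/4$.*

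Part (b) covers the encode, shift and decode procedure whenever the learned encoder is a bijection that recovers $D$ exactly and has a $K$-Lipschitz inverse. Part (c) is the statement about the criterion of [2].

The second derivatives in Theorem 3.1 grow as the ripples shrink. Bounding all derivatives still leaves a cost that is exponential in $m$.

**Theorem 3.3.** *For each $\varepsilon>0$ there are constants $\rho_0>0$ and $C_1,C_2,\dots$, independent of $m$, with the following property. For all $m\ge3$ and $\beta\in[-1,1]$, there is a prior on models of the form (2), with a known non-Gaussian law of $V$, such that:*

- *Assumption 2.1 holds and $e_D(x)=x_1$.*
- *The $j$-th derivatives of $f$, $f^{-1}$ and $\gamma$ have operator norm at most $C_j$.*
- *If $\rho\le\rho_0$ and $n\le\rho_02^{m-2}$, the left side of (3) is at most $\varepsilon\rho$ for every learner of size at most $\rho$.*

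## 4 The Cost of a Small Step: A Matching Learner

The distribution of $X_\alpha$ can be sampled without knowing the decoder. Suppose $Z$ has a positive density $p_Z$. Choose $z_0$ with $Az_0=u$, and set

$$w(z)=p_Z(z-\alpha z_0)/p_Z(z).\tag{4}$$

Weighting by $w(Z)$ shifts the instrument and leaves $(U,V,\epsilon)$ unchanged. Hence $Q(B)=\mathbb E[w(Z)\mathbf 1\{X\in B\}]$ is the law of $X_\alpha$, and $G_\alpha=\mathbb E[(w(Z)-1)Y]$. We treat $w$ as given. It is known in $\mathcal M_L$.

It remains to move the law $P$ of $X$ to $Q$ by short edits. We include the new unit in an empirical transport problem, which makes the law of the matched treatment exactly $Q$. For a coupling $\pi$, write $\operatorname{size}(\pi)=(\int\|x'-x\|^2d\pi)^{1/2}$. Its minimum over couplings is the Wasserstein distance $W_2$.

> **Algorithm 1: Instrument-Weighted Matching**
>
> **Input:** the sample, a new treatment $X$, and a weight $0\le w\le M$ with $\mathbb Ew(Z)=1$.
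>
> 1. **Pool.** Put $N=\lceil n/2\rceil$. Let $\hat P$ be the empirical measure of $X,X_1,\dots,X_{N-1}$.
> 2. **Thin.** Keep each $X_j$, $N\le j\le2N-1$, independently with probability $w(Z_j)/M$. If none is kept, return $X$. Otherwise let $\hat Q$ be the empirical measure of those kept.
> 3. **Couple.** Choose a coupling $\pi$ of $\hat P$ and $\hat Q$ of minimum size. Break ties by least Euclidean norm, so that $\pi$ depends only on the two measures.
> 4. **Edit.** Return $X'\sim\pi(\cdot\mid X)$.

We first consider the *additive IV model*, in which $Y^x=Y+g(x)-g(X)$ and $\mathbb E[Y-g(X)\mid Z]=0$. It includes (1) whenever $\eta$ is a function of $V$ plus a function of $(U,\epsilon)$. No latent structure is needed, and $g$ need only be integrable.

**Theorem 4.1.** *In the additive IV model, suppose $m\ge5$ and $\mathbb E\|X-\mathbb EX\|^4\le K$. Algorithm 1 has gain exactly*

$$G=\big(1-(1-1/M)^N\big)\,\mathbb E[(w(Z)-1)Y]$$

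*and size at most $W_2(P,Q)+Cn^{-1/m}$, where $C$ depends only on $m,K,M$.*

Together with Section 3, this determines the sample complexity.

**Corollary 4.2.** *For $m\ge5$, $L\ge L_0$ and $0<\alpha\le1$,*

$$1-\frac{C}{\alpha n^{1/m}}\ \le\ \frac{\Gamma_n(\alpha)}{\alpha}\ \le\ C\,(\alpha n^{1/m})^{1/2},$$

*where $C$ depends only on $m$. Hence obtaining any fixed fraction in $(0,1)$ of the gain $\alpha$ takes $\Theta(\alpha^{-m})$ samples. The same holds with $\mathcal M_L^0$ in place of $\mathcal M_L$.*

Model (1) also allows $V$ to interact with the confounder $U$. Matching the law of $X_\alpha$ is then insufficient, because the coupling may correlate $V'$ with $U$. An approximate encoder is enough to repair this. Define

$$\bar\eta(d,v)=\mathbb E[\eta(U,v,\epsilon)-\eta(U,V,\epsilon)\mid D=d].$$

**Assumption 4.3** (Regularity and an approximate encoder). We are given a fixed map $\tilde e_D$ with $\|\tilde e_D-e_D\|_{L^2(P)}\le\varepsilon_D\le1$. For some $K\ge1$, the maps $f$, $f^{-1}$, $h$, $\log p_Z$, $\tilde e_D$ and $\nabla_d\bar\eta$ are $K$-Lipschitz. The quantities $\|z_0\|$, $\sup\|\nabla_d\bar\eta\|$ and $\mathbb E\|X-\mathbb EX\|^4$ are at most $K$.

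Let $\mathcal B$ be the set of 1-Lipschitz maps $b:\mathbb R^m\to\mathbb R^r$ with $\|b\|\le1$. Define the imbalance of a coupling by

$$\operatorname{imb}(\pi)=\sup_{b\in\mathcal B}\int b(x')^\top\big(\tilde e_D(x')-\tilde e_D(x)-\alpha u\big)\,d\pi.$$

**Theorem 4.4.** *Suppose (1) satisfies Assumptions 2.1 and 4.3, with $m\ge5$ and $0<\alpha\le1$. Run Algorithm 1 with the weight (4) and $M=\exp(K^2)$, minimizing $(\operatorname{size}(\pi)-K\alpha)_++\operatorname{imb}(\pi)$ in step 3. Its size is at most $K\alpha+C(\alpha\varepsilon_D+n^{-1/m})$, and*

$$|G-G_\alpha|\le C\big(\alpha\varepsilon_D+\alpha^2+n^{-1/m}\big),$$

*where $C$ depends only on $m$ and $K$.*

The first-order guarantee of [1] is therefore recovered when $n\gg\alpha^{-m}$ and $\varepsilon_D\to0$, however slowly. By Theorem 3.1, it cannot be recovered when $n\ll\alpha^{-m}$, even with $\varepsilon_D=0$.

*Remark 4.5.* We prove the matching upper bounds only for $m\ge5$, and they use randomized edits. We do not claim that the exponent $1/2$ in (3) is sharp.

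## 5 The Cost of a Small Step: The Discrete Setting

Treatments such as texts are discrete, and here the threshold can be found exactly. Let the treatments be the vertices of a finite connected graph $H$ that is not complete. The edges are the permitted edits.

Let the observed $Z$ and $Y$ take values in $\{0,1\}$. Consider all additive IV models in which $(Z,X,Y)$ has a strictly positive law. The response $g$ is restricted only by the moment equation.

A learner is *local* if $X'$ always equals or is adjacent to $X$. It is *safe* if $G\ge0$ in every model. A set of vertices is a *connected dominating set* if it induces a connected subgraph and every other vertex has a neighbor in it. Let $\operatorname{cd}(H)$ be the smallest size of such a set.

**Theorem 5.1.**

(a) *A safe learner outputs only the unit's own treatment or a treatment in the training sample.*

(b) *If $n<\operatorname{cd}(H)+3$, every safe local learner has $G=0$ in every model.*

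(c) *If $n\ge\operatorname{cd}(H)+3$, some safe local learner has $G>0$ in every model with $\operatorname{Cov}(Z,Y)\ne0$.*

For a grid of spacing $\alpha$ in $[0,1]^m$, the threshold is again $\Theta(\alpha^{-m})$. For $m$-bit strings in which a fraction $\rho<1/2$ of the bits may be changed, counting Hamming balls shows that it is at least $2^{m(1-H_2(\rho))}$, where $H_2$ is binary entropy.

## A Further Related Work

**Intervening on the instrument.** Saengkyongam et al. [7] predict the effect of changing the exogenous variable in a model close to (1). García Meixide and van der Laan [8] study the treatment distributions implied by changing the instrument's distribution. Our target $Q$ is such a distribution. What we add is a way to reach it by short edits, and a proof that the edit length is optimal in order.

**Other lower bounds.** Kramer, Kennedy and Opper [9] give minimax bounds for estimating mean potential outcomes with high-dimensional discrete treatments. Bastani, Bastani and Chen [10] bound the sample complexity of finding an improving policy with a binary treatment and finitely many unit types. Our bounds concern the length of the edit, and Theorem 3.1 holds when the causal effect is known.

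**Polynomial identities.** Theorem 5.1 starts from the observation of Halmos [11] that the mean of a statistic is a polynomial in the sampling distribution, of degree at most the sample size.

## B Proof of the Lower Bounds

Write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors and $\varphi$ for the standard normal density. Constants depend only on $m$ and, where relevant, on the order of a derivative.

### B.1 The Prior

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ with compact support in $(-1,1)^m$ that equals $1$ on a neighborhood of $[-\frac12,\frac12]^m$. For $k\in\mathbb Z^m$, put

$$\chi_k(s)=\chi(s-k),\qquad \psi_k=\chi_k\Big/\Big(\sum_j\chi_j^2\Big)^{1/2}.$$

Then $\sum_k\psi_k^2=1$. Let $\omega_k=(\xi_k,\zeta_k)$, with all coordinates independent and uniform on $[-\pi,\pi]$. For a constant $\nu>0$, define

$$\Phi(s)=\sum_k\big[\xi_k\chi_k(s)+\psi_k(s)\cos(s_1+\zeta_k)\big],\qquad b(s)=\nu\sum_k\psi_k(s)\sin(s_1+\zeta_k).$$

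At most $2^m$ terms are nonzero at any point. So $\Phi$, $b/\nu$ and their derivatives of each order have deterministic bounds.

Next define

$$c(a)=\frac1{2\pi}\int_{-\pi}^{\pi}(1+a\cos\theta)^2\cos(\theta+a\sin\theta)\,d\theta,\qquad \tilde c(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\sin^2\theta\,\cos(\theta+a\sin\theta)\,d\theta.$$

Substituting $\theta+\pi$ for $\theta$ shows that both functions are odd. Also $c'(0)$ is the average of $2\cos^2\theta-\sin^2\theta$, which is $1/2$. Thus $c$ has a smooth odd inverse on some interval $[-b_0,b_0]$, with values in $[-\frac18,\frac18]$.

Fix $\nu$ so that $|b|\le b_0$, and set $a(s)=c^{-1}(b(s))$. Then fix a constant $\Lambda$ that bounds $8(2\|\nabla\Phi\|+\|\nabla a\|)$ for all $s$ and $\omega$. For a scale $\delta\in(0,1]$, put

$$\vartheta(s)=\Lambda s_2+\Phi(s),\qquad t=\vartheta+a\sin\vartheta,\qquad v(x)=\frac\delta\Lambda\,t(x/\delta).$$

The model indexed by $\omega$ is (2) with

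$$f^{-1}(x)=(x_1,v(x),x_3,\dots,x_m),\qquad \gamma(V)=\frac{2(1-\beta)}{\nu}\,\delta\sin(\Lambda V_1/\delta).$$

We have

$$\nabla t=(1+a\cos\vartheta)\nabla\vartheta+\sin\vartheta\,\nabla a.\tag{5}$$

Since $|a|\le1/8$, the choice of $\Lambda$ gives $\|\nabla v-\mathbf e_2\|\le1/4$. So $f^{-1}$ is the identity plus a smooth $\frac14$-Lipschitz map. It is therefore a diffeomorphism, and both it and $f$ are 2-Lipschitz. Its Jacobian determinant is $J=\partial_2v\in[\frac34,\frac54]$.

The function $\gamma$ is odd and $L_0$-Lipschitz, with $L_0=4\Lambda/\nu$. Hence the model belongs to $\mathcal M^0_{L_0}$. Its response is

$$g(x)=x_1+\frac{2(1-\beta)}\nu\,\delta\sin t(x/\delta),$$

and the bounds on the fields give

$$|v(x)-x_2|\le C\delta,\qquad\|\nabla g\|\le C,\qquad\|\nabla^2g\|\le C/\delta.\tag{6}$$

**Lemma B.1.** *At every $x$, $\mathbb E_\omega J(x)=1$ and $\mathbb E_\omega[J(x)\nabla g(x)]=\beta\mathbf e_1$.*

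*Proof.* Evaluate all fields at $s=x/\delta$, so that $J=\partial_2t/\Lambda$. Choose $k$ with $\chi_k=1$ near $s$. The phase $\xi_k$ enters $\vartheta(s)$ additively, and it does not enter $\nabla\vartheta(s)$, $a(s)$ or $\nabla a(s)$. Given the other phases, $\vartheta(s)$ is therefore uniform modulo $2\pi$.

Average over $\xi_k$, using (5). The average of $\partial_2t$ is $\partial_2\vartheta=\Lambda+\partial_2\Phi$, which has mean $\Lambda$. This proves the first claim.

In the product $\partial_2t\,\cos t\,\nabla t$, the terms with exactly one factor $\sin\vartheta$ are odd in $\vartheta$. So the average of this product over $\xi_k$ is

$$c(a)\,\partial_2\vartheta\,\nabla\vartheta+\tilde c(a)\,\partial_2a\,\nabla a=b\,(\Lambda+\partial_2\Phi)(\Lambda\mathbf e_2+\nabla\Phi)+\tilde c(a)\,\partial_2a\,\nabla a.$$

Replace every $(\xi_j,\zeta_j)$ by $(-\xi_j,\zeta_j+\pi)$, modulo $2\pi$. This preserves the prior and negates $\Phi$, $b$ and $a$. All terms that are odd under this change have mean zero, which leaves

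$$\Lambda\,\mathbb E_\omega[b\nabla\Phi]+\Lambda\,\mathbb E_\omega[b\,\partial_2\Phi]\,\mathbf e_2.$$

By independence of the phases,

$$\mathbb E_\omega[b\nabla\Phi]=\nu\sum_j\psi_j\,\mathbb E_\omega\Big[\sin(s_1+\zeta_j)\big(\cos(s_1+\zeta_j)\nabla\psi_j-\psi_j\sin(s_1+\zeta_j)\mathbf e_1\big)\Big]=-\frac\nu2\mathbf e_1.$$

In particular $\mathbb E_\omega[b\,\partial_2\Phi]=0$, so $\mathbb E_\omega[J\cos t\,\nabla t]=-\frac\nu2\mathbf e_1$. Substituting into $\nabla g=\mathbf e_1+\frac{2(1-\beta)}\nu\cos t\,\nabla t$ proves the second claim. ∎

### B.2 The Posterior at a New Unit

Let $I(x)=\{k:\|x/\delta-k\|_\infty<1\}$. Let $\mathcal E$ be the event that $I(X)$ is disjoint from every $I(X_i)$. In each model the density of $X$ is at most $5/4$. Overlapping index sets require $\|X-X_i\|_\infty<2\delta$. A union bound gives

$$\Pr(\mathcal E^c)\le Cn\delta^m.\tag{7}$$

**Lemma B.2.** *Let $\Delta\in\mathbb R^m$ be a function of $X$, the sample, the training latents and independent randomness, with $\overline{\mathbb E}\|\Delta\|^2\le\rho^2$. Then*

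$$\big|\overline{\mathbb E}[(\nabla g(X)-\beta\mathbf e_1)^\top\Delta]\big|\le C\rho\big(\delta+\Pr(\mathcal E^c)^{1/2}\big).$$

*Proof.* Given $\omega$, one observation has density

$$p_Z(z)\,\varphi(x_1-z)\,\varphi(v(x))J(x)\,\varphi\big(y-g(x)-x_1+z\big)\prod_{j\ge3}\varphi(x_j).$$

This depends on $\omega$ only through the phases indexed by $I(x)$. Those phases and the observation also determine the unit's latent variables. The density of the new treatment depends on $\omega$ only through $\varphi(v(x))J(x)$.

Condition on the sample, all phases indexed by $\bigcup_iI(X_i)$, the independent randomness, and $X=x$. This determines $\Delta$. On $\mathcal E$, Bayes' rule and independence show that the phases indexed by $I(x)$ have their prior law, reweighted by $\varphi(v(x))J(x)$.

Put $R=\varphi(v(x))/\varphi(x_2)$. On $\mathcal E$, the conditional mean of $\nabla g(X)-\beta\mathbf e_1$ is

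$$\frac{\mathbb E_\omega[RJ(\nabla g-\beta\mathbf e_1)]}{\mathbb E_\omega[RJ]}=\frac{\mathbb E_\omega[(R-1)J(\nabla g-\beta\mathbf e_1)]}{\mathbb E_\omega[RJ]},$$

where the equality is Lemma B.1. By (6), $|\log R|\le C\delta(1+|x_2|)$. If this bound is at most $1$, the right side has norm at most $C'\delta(1+|x_2|)$. Otherwise the same estimate holds because $\nabla g$ is bounded.

On $\mathcal E^c$ we use only the boundedness of $\nabla g$. The second coordinate of $X$ has bounded second moment, so Cauchy–Schwarz completes the proof. ∎

### B.3 Proofs of the Results in Section 3

*Proof of Theorem 3.1.* Take $\Delta=X'-X$, whose first coordinate is $D'-D$. Taylor's theorem, (6) and Lemma B.2 give

$$\big|\overline{\mathbb E}[Y^{X'}-Y]-\beta\,\overline{\mathbb E}[D'-D]\big|\le C\rho\Big(\frac\rho\delta+\delta+\Pr(\mathcal E^c)^{1/2}\Big).\tag{8}$$

Put $\lambda=\rho n^{1/m}$. If $\lambda>1$, take $\delta=1$. Then (3) holds because $g$ is Lipschitz.

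If $\lambda\le1$, take $\delta=\lambda^{1/2}n^{-1/m}$. Then $\rho/\delta=\lambda^{1/2}$ and $\delta\le\lambda^{1/2}$. By (7), $\Pr(\mathcal E^c)^{1/2}\le C\lambda^{m/4}\le C\lambda^{1/2}$. Substituting into (8) proves (3). ∎

*Proof of Corollary 3.2.* Some model has gain at most the prior average. So (a) and (b) follow from $\beta=0$ and $\beta=-1$. For the first claim of (c), apply Lemma B.2 and (7) with $\beta=0$ and $\Delta=\hat F(X)$, and let $\delta\to0$.

For the second claim, note that $\mathbb E[\tilde g(X)\mid Z]=Z$. The logistic density satisfies $p_Z(z-s)\le\exp(s)\,p_Z(z)$ for $s\ge0$. Therefore

$$\alpha=\mathbb E[\tilde g(X_\alpha)-\tilde g(X)]\le2\int_0^\alpha\mathbb E\big\|\nabla\tilde g(f(D+s,V))\big\|\,ds\le2\alpha\exp(\alpha)\,\mathbb E\|\nabla\tilde g(X)\|.$$

Divide by $\alpha$, let $\alpha\to0$, and apply Jensen's inequality. ∎

*Proof of Theorem 3.3.* Keep $V_1$ standard Gaussian. Independently, let the other $m-2$ coordinates of $V$ be a uniform vertex of $\{\pm1\}^{m-2}$ plus a uniform point of the centered Euclidean ball of radius $1/4$.

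For each vertex $\ell$, let $v_\ell(x_1,x_2)$ be an independent copy of the two-dimensional construction. Use the $\gamma$ of that construction. Fix a smooth $\varrho:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define

$$v(x)=x_2+\sum_\ell\varrho\big(\|x_{3:m}-\ell\|^2\big)\big(v_\ell(x_1,x_2)-x_2\big).$$

The cutoffs have disjoint supports, and the operator norms of their derivatives are bounded independently of $m$. By (6), $\|\nabla v-\mathbf e_2\|\le\frac14+C\delta\le\frac12$ once $\delta$ is below an absolute constant. So $f^{-1}$ is again a diffeomorphism, and the bounds (6) hold with absolute constants. The derivatives of $f^{-1}$ and $\gamma$ are bounded in terms of $\delta$ and their order alone. Differentiating $f^{-1}\circ f=\mathrm{id}$ gives the same for $f$.

Near every point in the support of $X$, the function $v$ equals a single $v_\ell$. Let $\mathcal E$ now be the event that no training unit shares the new unit's vertex, so that $\Pr(\mathcal E^c)\le n2^{2-m}$. On $\mathcal E$, the training likelihood does not involve the phases of that vertex. Lemma B.1 in two dimensions and the proof of Lemma B.2 then give (8) with an absolute constant $C$.

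Fix a sufficiently small $\delta\le\varepsilon/(3C)$ and set $\rho_0=\delta^2$. Each of the three terms in the parentheses of (8) is then at most $\delta$. ∎

## C Proof of the Matching Guarantees

We use the following case of [12, Theorem 1]. If $\mu$ is a law on $\mathbb R^m$ with $m\ge5$, and $\mu_k$ is the empirical measure of $k$ independent draws, then for any $x_0$,

$$\mathbb E\,W_2(\mu_k,\mu)^2\le C_m\Big(\int\|x-x_0\|^4d\mu\Big)^{1/2}k^{-2/m}.\tag{9}$$

Let $\mathcal K$ be the event that step 2 keeps at least one treatment. Its probability is $1-(1-1/M)^N\ge1/M$. On $\mathcal K$, put $W=W_2(\hat P,P)+W_2(\hat Q,Q)$.

**Lemma C.1.** *Suppose $\pi$ is a function of $(\hat P,\hat Q)$, and condition on $\mathcal K$. Given $(\hat P,\hat Q)$, the pair $(X,X')$ has law $\pi$. Moreover $X\sim P$, $X'\sim Q$, and $\mathbb E[W^2\mid\mathcal K]\le Cn^{-2/m}$.*

*Proof.* The pooled treatments are exchangeable and independent of step 2. Given $(\hat P,\hat Q)$, the new treatment therefore has law $\hat P$. This proves the first claim and shows that $X'$ has conditional law $\hat Q$.

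The number $N'$ of kept treatments is $\mathrm{Binomial}(N,1/M)$. Given $N'$, they are independent draws from $Q$. Thus $\mathbb E[\hat Q\mid\mathcal K]=Q$, which gives the law of $X'$. The treatment $X$ is independent of $\mathcal K$.

Finally, $Q\le MP$, so (9) applies to both laws. Jensen's inequality gives

$$\mathbb E[(N')^{-2/m};\mathcal K]\le\Big(\mathbb E\frac2{N'+1}\Big)^{2/m}\le\Big(\frac{2M}{N+1}\Big)^{2/m}.$$

The bound on $W$ follows. ∎

*Proof of Theorem 4.1.* By Lemma C.1 and the moment equation,

$$G=\Pr(\mathcal K)\int g\,d(Q-P)=\Pr(\mathcal K)\,\mathbb E[(w(Z)-1)g(X)]=\Pr(\mathcal K)\,\mathbb E[(w(Z)-1)Y].$$

The squared size is $\mathbb E[W_2(\hat P,\hat Q)^2;\mathcal K]$. The size bound follows from $W_2(\hat P,\hat Q)\le W_2(P,Q)+W$ and Minkowski's inequality. ∎

*Proof of Corollary 4.2.* The upper bound is Corollary 3.2(a).

For the lower bound, note that the centered fourth moment is uniformly bounded in $\mathcal M_L$. For a step $\alpha'\le1$, the weight (4) is at most $3$, and $W_2(P,Q)\le2\alpha'$. Theorem 4.1 gives gain $(1-(2/3)^N)\alpha'$ at size at most $2\alpha'+C_0n^{-1/m}$. Take $\alpha'=\alpha-C_0n^{-1/m}/2$ if this is positive, and make no edit otherwise. In both cases the size is at most $2\alpha$ and the gain is at least $\alpha-Cn^{-1/m}$. ∎

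*Proof of Theorem 4.4.* Define $T(x,x')=e_D(x')-e_D(x)-\alpha u$, and define $\tilde T$ in the same way from $\tilde e_D$. Put $\phi=e_D-\tilde e_D$.

*Step 1: the encoder error enters only at second order.* Let $(X,X')$ be any pair with marginals $P$ and $Q$, and let $b\in\mathcal B$. Then

$$\mathbb E[b(X')^\top(T-\tilde T)]=\int b^\top\phi\,d(Q-P)-\mathbb E\big[(b(X')-b(X))^\top\phi(X)\big].$$

The density $dQ/dP=\mathbb E[w(Z)\mid X]$ is within $C\alpha$ of $1$. Hence

$$\big|\mathbb E[b(X')^\top(T-\tilde T)]\big|\le\varepsilon_D\big(C\alpha+\|X'-X\|_{L^2}\big).\tag{10}$$

*Step 2: a good empirical coupling exists.* The coupling $(X,X_\alpha)$ has size at most $K\alpha$ and satisfies $T=0$. By (10), its imbalance is at most $C\alpha\varepsilon_D$.

Fix $\hat P$ and $\hat Q$. Glue this coupling to optimal couplings of $(\hat P,P)$ and $(Q,\hat Q)$, obtaining $(\hat X,X,X_\alpha,\hat X')$. The outer pair has size at most $K\alpha+W$. Since $\|\tilde T(X,X_\alpha)\|\le(K^2+1)\alpha$, every $b\in\mathcal B$ satisfies

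$$\mathbb E\big|b(\hat X')^\top\tilde T(\hat X,\hat X')-b(X_\alpha)^\top\tilde T(X,X_\alpha)\big|\le KW+(K^2+1)\alpha W.$$

The minimizing coupling therefore satisfies

$$(\operatorname{size}(\pi)-K\alpha)_++\operatorname{imb}(\pi)\le C(\alpha\varepsilon_D+W).\tag{11}$$

With Lemma C.1, this proves the size bound, both conditionally on $\mathcal K$ and unconditionally.

*Step 3: the gain.* Work conditionally on $\mathcal K$. Given $(X,X')$, the new unit's $(U,\epsilon)$ has its conditional law given $D$. So the gain is

$$\mathbb E[h(D')-h(D)]+\mathbb E[\bar\eta(D,V')-\bar\eta(D,V)].$$

By Lemma C.1, $(D'-\alpha u,V')$ has the law of $(D,V)$. The gain therefore equals

$$G_\alpha+\mathbb E[\bar\eta(D,V')-\bar\eta(D'-\alpha u,V')].$$

Put $b^*(x)=\nabla_d\bar\eta(e_D(x)-\alpha u,e_V(x))$, so that $b^*/K^2\in\mathcal B$. Since $D=D'-\alpha u-T$, Taylor's theorem writes the last expectation as $-\mathbb E[b^*(X')^\top T]$ plus a remainder. By the size bound, the remainder is at most $C\,\mathbb E\|T\|^2\le C(\alpha^2+n^{-2/m})$.

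Lemma C.1 and (11) bound $|\mathbb E[b^*(X')^\top\tilde T]|$ by $C(\alpha\varepsilon_D+n^{-1/m})$. Inequality (10) and the size bound give the same estimate for $|\mathbb E[b^*(X')^\top(T-\tilde T)]|$.

Finally, removing the conditioning adds at most $\Pr(\mathcal K^c)|G_\alpha|\le K(1-1/M)^N\le Cn^{-1/m}$ to $|G-G_\alpha|$. ∎

## D Proof of the Discrete Threshold

Regard the cell probabilities $p_{zxy}$ as variables, and let a dot denote summation over an index. Put

$$\sigma_x=p_{1x\cdot}\,p_{0\cdot\cdot}-p_{0x\cdot}\,p_{1\cdot\cdot},\qquad\tau=p_{1\cdot1}\,p_{0\cdot0}-p_{0\cdot1}\,p_{1\cdot0}.$$

On the probability simplex, these equal $\operatorname{Cov}(Z,\mathbf 1\{X=x\})$ and $\operatorname{Cov}(Z,Y)$.

After cancelling $p_{1x\cdot}p_{0x\cdot}$ in $\sigma_x$, each polynomial has the form $\ell_1\ell_2-\ell_3\ell_4$, with linear forms in disjoint sets of variables. Each is thus a quadratic form of rank four, and so is irreducible. The graph has at least three vertices. For distinct $x,x',x''$, the monomial $p_{1x0}\,p_{0x''0}$ occurs in $\sigma_x$ but not in $\sigma_{x'}$. Hence $\sigma_x$ and $\sigma_{x'}$ are coprime.

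For a fixed learner, let $R_x=\Pr(X'=x)-\Pr(X=x)$. Summing over the values of the $n+1$ units expresses $R_x$ as a homogeneous polynomial of degree $n+1$. This expression is valid on the whole closed simplex.

**Lemma D.1.** *For a safe learner, $R_x=\mu\,\tau\,\sigma_x$ for all $x$, where the polynomial $\mu$ is either zero or homogeneous of degree $n-3$.*

*Proof.* Fix a positive law with $\sigma\ne0$. Up to an additive constant, the compatible responses are exactly those with $\langle g,\sigma\rangle=\tau$. The gain is $\langle g,R\rangle$, which is unaffected by constants. A linear function that is bounded below on an affine hyperplane is constant on it. Safety therefore forces $R$ to be a multiple of $\sigma$.

By homogeneity, $R_x\sigma_{x'}=R_{x'}\sigma_x$ holds on the positive orthant, and hence as a polynomial identity. Coprimality gives $R=\lambda\sigma$ for a polynomial $\lambda$ that is zero or homogeneous of degree $n-1$. The gain is $\lambda\tau$. By safety and continuity, $\lambda\tau\ge0$ on the positive orthant.

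At a positive zero of $\tau$, the product $\lambda\tau$ attains its minimum, so $\lambda\nabla\tau=0$. Since $\nabla\tau\ne0$ there, $\lambda$ vanishes at every positive zero of $\tau$.

Fix a vertex $x$. The polynomial $\tau$ is linear in $p_{1x1}$, with coefficient $p_{0\cdot0}$. Division in that variable gives $p_{0\cdot0}^{\,j}\lambda=\tau q_1+q_0$ for some $j\ge0$, where $q_0$ does not involve $p_{1x1}$. The uniform law is a positive zero of $\tau$, and the nearby zeros form a graph over an open set of the remaining variables. So $q_0=0$. Since $\tau$ is an irreducible quadratic, it divides $\lambda$. Take $\mu=\lambda/\tau$. ∎

*Proof of Theorem 5.1(a).* Take a law that vanishes exactly on the cells with treatment $x$. Then $\sigma_x=0$, so $R_x=0$ by Lemma D.1, and $\Pr(X'=x)=0$. Every input in which $x$ does not appear has positive probability under this law. The learner therefore never outputs $x$ on such an input. ∎

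*Proof of Theorem 5.1(b).* Let $B_1,B_2$ be disjoint nonempty vertex sets with no edge between them. Consider laws whose treatments lie in $B_1\cup B_2$. By (a) and locality, every unit stays in its own set. Thus

$$0=\sum_{x\in B_1}R_x=\mu\,\tau\sum_{x\in B_1}\sigma_x$$

on this face of the simplex. Neither $\tau$ nor $\sum_{x\in B_1}\sigma_x$ vanishes identically on the face, so $\mu$ does. Consequently, no monomial of $\mu$ has all its treatments in $B_1\cup B_2$.

Any vertex set $S$ that is not a connected dominating set lies in such a union:

- If $S$ is disconnected, split it into two unions of components.
- If $S$ is nonempty and fails to dominate $x$, take $B_1=S$ and $B_2=\{x\}$.
- If $S$ is empty, take two nonadjacent vertices.

So the treatments in each monomial of $\mu$ form a connected dominating set. If $\mu\ne0$, then $n-3\ge\operatorname{cd}(H)$. Otherwise $R=0$, and the gain is zero in every model. ∎

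*Proof of Theorem 5.1(c).* Fix a connected dominating set $\{s_1,\dots,s_k\}$ with $k=\operatorname{cd}(H)$. For each ordered pair of distinct vertices, fix a simple path between them whose interior lies in this set. The learner uses $k+3$ observations.

First compute $\hat\tau=(Z_1-Z_2)(Y_1-Y_2)\in\{-1,0,1\}$, which has mean $2\tau$. Next insert the new treatment at a uniformly random position among $X_4,\dots,X_{k+3}$, and call the resulting list $(T_0,\dots,T_k)$. Make no edit unless all of the following hold:

- $\hat\tau=2Z_3-1$.
- $T_j=s_j$ for $1\le j\le k$.
- $T_0\ne X_3$.

If they hold, take the fixed path from $T_0$ to $X_3$. Assign its first edge to position $0$. Assign the edge leaving each interior vertex $s_j$ to position $j$. The new unit moves along the edge assigned to its position, if there is one. This learner is local.

By exchangeability, the new unit's position is independent of the list. Averaging over the position makes the changes in $g$ telescope to $(g(X_3)-g(T_0))/(k+1)$.

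By the moment equation, $\mathbb E[\mathbf 1\{Z_3=z\}(g(X_3)-g(T_0))]$ equals $\tau$ for $z=1$ and $-\tau$ for $z=0$. The statistic $\hat\tau$, the third observation and the entries of the list are independent. Therefore

$$G=\frac{2\tau^2}{k+1}\prod_{j=1}^k\Pr(X=s_j).$$

This is nonnegative in every model, and it is positive whenever $\tau\ne0$. ∎
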